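# Information Aggregation for Constrained Online Control: A Counterexample and a Short Proof of the Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Li, Chen, Sun, Wierman and Low (2021) asserts that Penalized Predictive Control (PPC) has sublinear dynamic regret when the constraints are causally invariant and the prediction window grows. We show that this theorem is false as stated, so no proof at full strength exists. Its published proof uses two estimates that do not follow from the hypotheses. Taking those estimates as assumptions, we prove the claimed bound in a few lines, for the same algorithm and tuning parameter. The proof uses only one of the two invariance conditions and removes one of the two terms of the bound. Neither assumption can simply be dropped. The same argument gives the optimal regret under causal invariance, up to a constant factor.

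**Additional Key Words and Phrases:** online control; model predictive control; maximum entropy feedback; regret analysis

## 1 INTRODUCTION

In the online control problem of Li et al. [1], a central controller knows the costs and a local controller knows the constraints. The local controller summarizes the constraints by a density on actions, the maximum entropy feedback. PPC plans $w$ steps at a time and uses the negative logarithm of this density, with weight $\beta$, as a penalty.

Theorem 5.3 of [1] states that, for $(w,\delta,\lambda)$-causally invariant constraints, PPC satisfies

$$\mathrm{Regret}=O\left(dT\left(\frac{\delta\log\lambda}{\sqrt w}+\frac{\sqrt\delta}{w^{1/4}}\right)\right).\tag{1}$$

Here $T$ is the horizon, $d$ is the diameter of the action space, and the proof takes $\beta=d\sqrt\delta\,w^{3/4}$. That proof [1, Appendix B.5] relies on two estimates.

- **Volume estimate (Step 3).** The feasible continuations of a history have at most the volume of a Euclidean ball of diameter $d$. This is attributed to the isodiametric inequality, but a set of $n$-step trajectories can have diameter $d\sqrt n$.
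- **Feedback estimate (Step 4).** The logarithm of the ratio of the feedback at two feasible plans is $O(1)$. This is attributed to the safety sets being bounded and of positive measure, which gives no uniform bound on the ratio.

**Contributions of this paper.** First, we disprove (1). On a simple causally invariant instance, every deterministic policy has regret at least $2(T-w)$ (Theorem 4.1).

Second, we give a short proof of (1), without its $\log\lambda$ term, when the two estimates are assumed (Theorem 4.2(a)). The published argument tracks recursively how much feasible volume PPC retains. We show that this is unnecessary, which eliminates Lemmas 3 and 4 of [1], the second invariance condition, and the summation of fractional powers. With other choices of $\beta$, the feedback estimate can also be avoided (Theorem 4.2(b),(c)).

Third, we prove a matching lower bound for part (c), and we show that neither estimate suffices alone in part (a) (Theorems 4.3 and 4.4).

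**Related work.** Maximum entropy feedback was introduced for discrete actions in [2]. The companion paper [3] studies PPC with a time-dependent tuning parameter. We know of no argument for (1) other than that of [1], and of no earlier correction.

Our proof retains two ideas from [1]: matching each block of an offline trajectory with a nearby feasible block, and testing the optimality of PPC against that block. Blockwise comparison is also standard for fixed horizon control [4]. Our two-track instances adapt the construction of [1, Theorem 5.1]. The convex case uses the shrinking argument of Blum and Kalai [5].

**Notation and Conventions.** We write $\mu$ for Lebesgue measure, $d_H$ for Euclidean Hausdorff distance, and $\omega_n$ for the volume of the Euclidean unit ball in $\mathbb R^n$. The examples use

$$2/\sqrt n\le\omega_n^{1/n}\le5/\sqrt n.\tag{2}$$

The lower bound comes from the inscribed cube. The upper bound follows from $\omega_ne^{-n/2}\le\int e^{-n\|x\|^2/2}dx=(2\pi/n)^{n/2}$.

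## 2 MODEL

Actions lie in a compact set $\mathcal U\subset\mathbb R^m$ of diameter $d$. The dynamics and safety constraints matter only through the set $S\subseteq\mathcal U^T$ of feasible trajectories, a Borel set of positive measure. Our examples constrain only the actions, so their dynamics can be taken to be trivial.

Each cost $c_t:\mathcal U\to\mathbb R_+$ is $L$-Lipschitz. When choosing $u_t$, a policy knows the costs through time $t+w-1$, where $1\le w\le T$. Its trajectory must lie in $S$. Its *dynamic regret* is the supremum, over cost sequences, of

$$\sum_{t=1}^Tc_t(u_t)-\inf_{\mathbf v\in S}\sum_{t=1}^Tc_t(v_t).$$

For a history $h\in\mathcal U^t$, we always write $n=T-t$ and define:

- $S(h)=\{s\in\mathcal U^n:(h,s)\in S\}$, the set of completions of $h$;
- $S_w(h)$, the projection of $S(h)$ onto its first $\min\{w,n\}$ actions;
- $V(h)=\mu(S(h))$, with $V=\mathbf 1_S$ when $t=T$.

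The history is *feasible* if $S(h)\ne\emptyset$. The elements of $S_w(h)$ are the *feasible blocks* after $h$.

## 3 PENALIZED PREDICTIVE CONTROL VIA AGGREGATE FEEDBACK

### 3.1 Maximum entropy feedback

The feedback consists of the conditional densities of the maximum entropy distribution on $S$. By Jensen's inequality this distribution is uniform, and by Fubini's theorem its conditional densities are $V(h,u)/V(h)$. As in [1], the value is $0$ when the denominator vanishes.

For a block $b$, let $p(b\mid h)$ be the product of these densities along $b$. Call $b$ *admissible* if $p(b\mid h)>0$. For an admissible block the product telescopes:

$$p(b\mid h)=V(h,b)/V(h).\tag{3}$$

### 3.2 Algorithm

Divide time into $J=\lceil T/w\rceil\le2T/w$ blocks of length $w$, the last possibly shorter. Let $C_j$ be the sum of the costs in block $j$, and let $h_j$ be the history before it. PPC plays

$$b_j\in\arg\min_b\ \bigl\{C_j(b)-\beta\log p(b\mid h_j)\bigr\}.\tag{4}$$

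Like [1], we assume that the minimum is attained. Solving (4) to accuracy $\varepsilon$ instead adds at most $\varepsilon$ per block to our upper bounds.

We also consider *blockwise tuning with tolerance $\eta>0$*. In each block the controller starts from $\beta=1$. It halves $\beta$ until $C_j(b_j)$ is within $\eta$ of the infimum of $C_j$ over admissible blocks, and then plays $b_j$. This rule uses only the predicted costs and the feedback.

## 4 RESULTS

### 4.1 Feasibility

Since $V(h)=\int V(h,u)\,du$, every history of positive volume has an admissible block. Playing one keeps the volume positive. Hence PPC ends with a trajectory in $S$.

### 4.2 Causally invariant safety constraints

Let $q(h)$ be $V(h)$ divided by the supremum of $V$ over histories of the same length.

**Definition 4.1** ([1, Definition 5.1]). The constraints are *$(w,\delta,\lambda)$-causally invariant* if all feasible histories $h,h'$ of a common length $1\le t<T$ satisfy

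$$d_H\bigl(S_w(h),S_w(h')\bigr)\le\delta\left(\frac{|V(h)-V(h')|}{\omega_{mn}}\right)^{1/(mn)}\tag{C1}$$

and, when $n>w$,

$$q(h)\le\lambda\,q(h,\bar b)^{n/(n-w)},\tag{C2}$$

where $\bar b$ is a block maximizing $V(h,\cdot)$.

We take $\lambda\ge1$, which (C2) forces whenever it is not vacuous. Appendix A discusses other readings of the definition.

### 4.3 A fundamental limit

**THEOREM 4.1 (COUNTEREXAMPLE).** *Let $\mathcal U=[0,4]$, $S=[0,1]^T\cup[2,4]^T$ and $L=1$. For every $w$, these constraints are $(w,15,1)$-causally invariant. Every deterministic policy, even one that knows $S$, has regret at least $2(T-w)$.*

The proof is in Appendix B.1. For this instance (1) asserts regret $O(T/w^{1/4})$. It therefore fails whenever $w\to\infty$ with $w\le T/2$, however $\beta$ is chosen.

Example 3 of [1] regards constraints of this type as not causally invariant, on the ground that two sets of $k$-step blocks are at distance $\Omega(k)$. Their distance is in fact at most $d\sqrt k$.

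### 4.4 Bounding the dynamic regret of PPC

The two estimates in the introduction concern the quantities

$$R=\sup_h\left(\frac{V(h)}{\omega_{mn}}\right)^{1/(mn)},\qquad H=\sup_{h,b,b'}\log\frac{p(b\mid h)}{p(b'\mid h)}.$$

The first supremum is over histories of length $1\le t<T$. The second is over histories of positive volume at the start of a block, admissible blocks $b$, and feasible blocks $b'$.

The proof in [1] takes $R\le d/2$ and $H=O(1)$. In general $H$ can be infinite. The general bound on $R$ is $d\sqrt T$, since $\mathcal U^n$ lies in a ball of radius $d\sqrt n$.

**THEOREM 4.2 (UPPER BOUND ON Regret).** *Suppose (C1) holds, and put $\rho=\sqrt\delta/w^{1/4}$.*

*(a) If $R\le d$ and $H<\infty$, then PPC with $\beta=d\sqrt\delta\,w^{3/4}$ satisfies*
$$\mathrm{Regret}\le(L+2H)\,dT\rho.$$

*(b) If $R\le d$ and $S$ is convex, then PPC with $0<\beta\le Ld\delta\sqrt w/(mT)$ satisfies*
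$$\mathrm{Regret}\le5L\,dT\rho.$$

*(c) Suppose $R\le r$ and, after each history of positive volume, the admissible blocks are dense among the feasible ones. Then PPC, tuned blockwise with tolerance $L\delta r\sqrt w$, satisfies*
$$\mathrm{Regret}\le3LT\min\{d,\ \delta r/\sqrt w\}.$$
*For $r=d$ this is at most $3L\,dT\rho$.*

The quantity $dT\rho$ is the second term of (1). Part (b) covers the inventory constraints of [1, Example 1], where $S$ is a Euclidean ball and $H=\infty$. The density condition in (c) is weaker than the property, asserted in [1, Proposition 1], that every feasible trajectory receives positive feedback.

The proof is in Appendix B.2. Its point is that the right side of (C1) is at most $\delta R$ for *every* pair of histories. Whatever PPC has done so far, it has a feasible block close to the next offline block.

The next two results, proved in Appendices B.3 and B.4, limit possible improvements. Both have $\mathcal U=[0,1]$ and $L=1$.

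**THEOREM 4.3 (LOWER BOUND ON Regret).** *Let $T\ge4w$, $\delta>0$ and $0<r\le\sqrt T$. There are $(w,\delta,1)$-causally invariant constraints with $R\le r$ and $H\le1$ on which every deterministic policy has regret at least $10^{-3}\,T\min\{1,\delta r/\sqrt w\}$.*

Thus part (c) is optimal up to a constant for $T\ge4w$. Taking $r=\sqrt T$ shows that the assumption on $R$ cannot be removed from (a).

**THEOREM 4.4 (FIXED TUNING).** *For all $w<T$ and $\beta>0$, there are $(w,5,1)$-causally invariant constraints with $R\le1/2$ on which PPC with parameter $\beta$ has regret at least $T/4$.*

So the dependence on $H$ cannot be removed from (a), even with another choice of $\beta$ as a function of $T,w,d,\delta,\lambda$.

## 5 CONCLUDING REMARKS AND FUTURE DIRECTIONS

For $T\ge4w$, and under the density condition in Theorem 4.2(c), the best regret guaranteed by causal invariance has order $LdT\min\{1,\delta\sqrt{T/w}\}$. This is linear in $T$ for constant $\delta$.

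One remedy is to strengthen (C1) by replacing $\omega_{mn}$ with $\omega_m^n$, the volume of a product of $n$ unit balls. With the same change in the definition of $R$, the bound $R\le d$ is automatic and the proof of Theorem 4.2 is unchanged. Part (c) then gives (1) without either extra estimate. It would be useful to know which charging and storage constraints satisfy this stronger condition.

## APPENDIX

## A READINGS OF DEFINITION 4.1 AND TWO EXAMPLES

The failure of (1) does not depend on our conventions. Section 5.3 of [1] defines $\bar b$ by maximizing $\mu(S_w(h,\cdot))$, whereas its Appendix B.5 maximizes $V(h,\cdot)$. The maximizers agree wherever we verify (C2). Also, [1] does not explicitly restrict (C1) to feasible histories, although its examples require this. Our first example below is one that [1] itself presents as causally invariant. In the second, every history of length less than $T$ is feasible.

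**Example 1: Tracking constraints** [1, Example 2]. Fix $\alpha>4$ and let
$$S=\Bigl\{\mathbf u\in[-1,1]^T:\sum_t|u_t|^\alpha\le1\Bigr\}.$$
Each nonempty $S(h)$ is an $\ell_\alpha$ ball of some radius $s$. For radii $s,s'$, the left side of (C1) is at most $n^{1/2-1/\alpha}|s-s'|$. The unit $\ell_\alpha$ ball contains a cube of side $2n^{-1/\alpha}$, and $|s^n-s'^n|\ge|s-s'|^n$. Hence
$$|V(h)-V(h')|^{1/n}\ge2n^{-1/\alpha}|s-s'|,$$
and (2) gives (C1) with $\delta=5/2$. The zero block leaves $q^{1/n}=s$ unchanged, so (C2) holds with $\lambda=1$.

Take $T=3w$ and $W=w^{1-1/\alpha}$. A block of $\ell_\alpha$ norm $x$ has coordinate sum at most $xW$, with equality for a constant nonnegative block. Use the cost $(1-u)/4$ in the first block and $0$ in the second. A deterministic policy fixes the norm $x$ of its first block before seeing any cost of the third. Let $s=(1-x^\alpha)^{1/\alpha}$.

- If $s\le1/2$, use the cost $1-u$ in the third block. Relative to the zero trajectory, the policy saves at most $W/4+W/2$, and the optimum saves at least $W$.
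- If $s>1/2$, use the cost $0$. The regret is at least $(1-x)W/4$, where $x<(1-2^{-\alpha})^{1/\alpha}$.

The regret is therefore $\Omega(T^{1-1/\alpha})$, whereas (1) asserts $O(T^{3/4})$. This also shows that the assumption on $R$ cannot be removed from Theorem 4.2(b).

**Example 2: A terminal constraint.** Let $w=T-1$, $\kappa=1-1/e$ and
$$S=\{\mathbf u\in[0,1]^T:u_T\le\kappa e^{-(u_1+\dots+u_{T-1})}\}.$$
For $h=(u_1,\dots,u_t)$, put $\ell(h)=\kappa e^{-(u_1+\dots+u_t)}\le\kappa$. Then $V(h)=\kappa^{n-1}\ell(h)$, and
$$d_H(S_w(h),S_w(h'))\le|\ell(h)-\ell(h')|\le|V(h)-V(h')|^{1/n}.$$
By (2), (C1) holds with $\delta=5$. Condition (C2) is vacuous.

Take $c_t(u)=1-u$ for $t<T$ and $c_T=0$. Up to a constant, the first objective in (4) is $(\beta-1)\sum_{t<T}u_t$. The tuning of [1] has $\beta>1$, so PPC plays zeros and has regret $T-1$. Again (1) asserts $O(T^{3/4})$.

## B PROOFS

### B.1 Proof of Theorem 4.1

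After a nonempty feasible history, $S(h)$ is $[0,1]^n$ or $[2,4]^n$. For two histories on the same track, both sides of (C1) vanish. For different tracks, (2) gives
$$d_H(S_w(h),S_w(h'))=3\sqrt{\min\{w,n\}}\le3\sqrt n\le15\left(\frac{2^n-1}{\omega_n}\right)^{1/n}.$$
The quantity $q^{1/n}$ is always $1/2$ on the first track and always $1$ on the second. So (C2) holds with $\lambda=1$.

Set $c_1=\dots=c_w=0$. These costs determine the policy's first action. For $t>w$, set $c_t(u)=4-u$ if that action lies in $[0,1]$, and $c_t(u)=u$ otherwise. The policy pays at least $2$ at each such time, while the other track contains a trajectory of cost zero. ∎

### B.2 Proof of Theorem 4.2

Let $\eta_j=C_j(b_j)-\inf_{S_w(h_j)}C_j$ be the excess cost of PPC in block $j$.

**Step 1. Compare with an offline trajectory.** Fix $\mathbf v\in S$. Let $b'_j$ be its $j$th block and $h'_j$ the history before that block. For $j\ge2$, both $V(h_j)$ and $V(h'_j)$ lie in $[0,\omega_{mn}R^{mn}]$. So (C1) puts $b'_j$ at distance at most $\delta R$ from $S_w(h_j)$. For $j=1$ the distance is zero. By Cauchy–Schwarz, $C_j$ is $L\sqrt w$-Lipschitz, and therefore
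$$C_j(b_j)\le C_j(b'_j)+L\sqrt w\,\delta R\,\mathbf 1_{j\ge2}+\eta_j.$$
Summing over $j$ and using $J-1\le T/w$ gives
$$\sum_tc_t(u_t)-\sum_tc_t(v_t)\le\frac{L\delta RT}{\sqrt w}+\frac{2T}{w}\max_j\eta_j.\tag{B.1}$$
The left side is also at most $LdT$. In (a) and (b) we may thus assume $\rho<1$. The first term on the right is then at most $LdT\rho^2\le LdT\rho$.

**Step 2. Bound the excess cost.** By (4), every admissible block $z$ satisfies
$$C_j(b_j)\le C_j(z)+\beta\log\frac{p(b_j\mid h_j)}{p(z\mid h_j)}.\tag{B.2}$$

*(a)* Since $H<\infty$, every feasible block is admissible. So (B.2) gives $\eta_j\le\beta H=Hdw\rho$. Substituting in (B.1) proves (a).

*(b)* Given a feasible block $y$, put $z=(1-\rho)y+\rho b_j$. For any $s\in S(h_j,y)$, convexity gives
$$(1-\rho)s+\rho S(h_j,b_j)\subseteq S(h_j,z).$$
Hence $V(h_j,z)\ge\rho^{mT}V(h_j,b_j)$. The same argument applies to each initial segment of the blocks, so $z$ is admissible. Each action of $z$ is within $\rho d$ of the corresponding action of $y$. By (3), (B.2) and $\beta mT\le Ldw\rho^2$,
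$$C_j(b_j)-C_j(y)\le Ldw\rho+\beta mT\log(1/\rho)\le2Ldw\rho.$$
Thus $\eta_j\le2Ldw\rho$, and (B.1) proves (b).

*(c)* Let $\eta=L\delta r\sqrt w$. By density and continuity, $C_j$ has the same infimum over admissible blocks as over feasible blocks. Fix an admissible $z$ whose cost is within $\eta/2$ of it. By (3), $p(\cdot\mid h_j)$ is bounded, so the last term of (B.2) is at most $\eta/2$ for all small $\beta$. The halving therefore stops, with $\eta_j\le\eta$. Now (B.1) and the bound $LdT$ prove (c). Its last assertion is $\min\{1,\rho^2\}\le\rho$. ∎

### B.3 Proof of Theorem 4.3

Put
$$a=\frac r{4\sqrt T},\qquad g=\frac1{120}\min\Bigl\{1,\frac{\delta r}{\sqrt w}\Bigr\},\qquad\tau=\lfloor T/2\rfloor,\qquad\theta=1-\frac1T.$$
Let $A=[0,a]$. Delete from $A$ finitely many disjoint open intervals, each shorter than $g$, of total length $a/T$. Translate the remainder by $g$ and call it $B$. Then $\mu(B)=\theta a$, $\min B=g$, $\max B=a+g$ and $d_H(A,B)\le2g$. Define
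$$S=A^T\cup\bigl([1-a,1]\times B^{\tau-1}\times A^{T-\tau}\bigr).$$
The first action determines the track. After $t\ge1$ steps the two volumes are $a^n$ and $a^n\theta^{(\tau-t)_+}$. So $R\le a\sqrt T/2\le r$ by (2), and $H\le\tau\log(1/\theta)\le\tau/(T-1)\le1$.

For $t\ge\tau$ the two tracks have the same completions. For $t<\tau$ we have $T<2n\le2^n$, so their volumes differ by at least $a^n/T\ge(a/2)^n$. By (2), the right side of (C1) is then at least
$$\delta a\sqrt n/10\ge\delta r/60\ge2g\sqrt w,$$
and the left side is at most $2g\sqrt w$. This proves (C1).

On the two tracks, $q^{1/n}$ equals $1$ and $\theta^{(\tau-t)_+/(T-t)}$. Both are nondecreasing in $t$, which gives (C2) with $\lambda=1$.

Let the costs vanish outside $w<t\le\tau$. In that range use $1-u$ if the policy chose the first track, and $u$ otherwise. The other track saves at least $g$ per step. The regret is at least $g(\tau-w)\ge gT/8$. ∎

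### B.4 Proof of Theorem 4.4

Call an action *high* if it exceeds $1/2$, and *low* otherwise. For a history $h$ with $i$ high actions, put $\ell(h)=e^{-i/\beta}/(4T)$. Require the next action to lie in $[0,\ell(h)]\cup[1-\ell(h),1]$.

The set $S(h)$ is a disjoint union of $2^n$ boxes, one for each pattern of high and low actions. Each side of a box has length $\ell(h)$ times a factor at most $1$ determined by the pattern. All factors equal $1$ for the all-low pattern. Hence
$$V(h)=\gamma_n\ell(h)^n,\qquad1\le\gamma_n\le2^n,$$
with $\gamma_n$ independent of $h$. By (2), $R\le1/(4\sqrt T)$.

Matching boxes with the same pattern gives
$$d_H(S_w(h),S_w(h'))\le\sqrt n\,|\ell(h)-\ell(h')|\le\sqrt n\,|V(h)-V(h')|^{1/n}.$$
So (C1) holds with $\delta=5$. An all-low block leaves $q^{1/n}=4T\ell$ unchanged, so (C2) holds with $\lambda=1$.

Take $c_t(u)=\min\{1/2,1-u\}$. The all-ones trajectory is feasible and costs nothing. In any block before the last, using $i$ high actions saves at most $i/2$ in cost compared with an all-low block. It increases the penalty by $i$ times the number of steps after the block, hence by at least $i$. PPC therefore plays only low actions in these blocks. They cover $(J-1)w\ge\max\{w,T-w\}\ge T/2$ steps, each of cost $1/2$. ∎
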